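# A PROXIMAL ALGORITHM WITH NON-VANISHING VARIABLE METRIC FOR THE $P_0$ COMPLEMENTARITY PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study a variable metric proximal method for the nonlinear complementarity problem (NCP) with a continuous $P_0$-function $F$. The usual scalar parameter is replaced by a diagonal matrix, found by a finite search, whose entries never fall below an arbitrary prescribed constant. The sequence is bounded, and its cluster points are solutions, if the solution set is nonempty and bounded, or if $F$ satisfies a growth condition that holds for every solvable $P_*$ problem. The asymptotic hypotheses on the regularization made by da Silva and Oliveira [4] are not needed. We also prove that the problem for $F+q$ has at most one solution for almost every $q$. For these $q$, solvability alone gives convergence of the whole sequence, both for our algorithm and, under its hypotheses on the parameters, for that of [4].

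**Key words:** Nonlinear complementarity problem, $P_0$-function, proximal regularization, variable metric, gap function.

## 1 Introduction

Given a continuous function $F:\mathbb R^n_+\to\mathbb R^n$, the (NCP) asks for a vector $x$ with

$$x\ge 0,\qquad F(x)\ge 0,\qquad x^TF(x)=0 .$$

We write $S$ for its solution set. Throughout, $F$ is a $P_0$-function: any two distinct points $x,y\in\mathbb R^n_+$ admit an index $i$ with

$$x_i\ne y_i,\qquad (x_i-y_i)(F_i(x)-F_i(y))\ge 0 .$$

For solvable monotone problems, the proximal point method converges with a fixed parameter, see Rockafellar [13]. Its subproblems therefore do not degenerate, which is its main advantage over Tikhonov regularization. For $P_0$ problems with $S$ nonempty and bounded, Tikhonov regularization was analyzed by Facchinei and Kanzow [6] and by Ravindran and Gowda [12], and the proximal method by Yamashita, Imai and Fukushima [15]. Allevi, Gnudi and Konnov [1] replaced the boundedness of $S$ by the solvability of the dual variational inequality. Da Silva and Oliveira [3, 4] introduced the regularization

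$$F^k(x)=F(x)+c_k(X^k)^{-r}(x-x^k),\tag{1.1}$$

where $X^k=\operatorname{diag}(x^k)$, $r\ge1$ and $c_k>0$. They take for $x^{k+1}$ a positive approximation of the solution of the regularized problem, with residual tolerance $\delta_k\to0$, and they assume:

**(A)** $c_k(X^k)^{-r}(x^{k+1}-x^k)\to0$ when $\{x^k\}$ is bounded;

**(B)** $c_k(X^k)^s\to0$ for $s\le0$ when $\{x^k\}$ is unbounded.

Their main result, [4, Theorem 5.2], concerns a continuous $P_0$-function on $\mathbb R^n$ with $S$ nonempty and bounded. It states that, under (A) and (B), the sequence is bounded and its cluster points lie in $S$. The case of unbounded $S$ is left open there.

Hypotheses (A) and (B) postulate that the regularizing term disappears in the limit. They can be enforced by driving the metric to zero, but then the advantage over Tikhonov regularization is lost. In this paper we remove them by using

$$F^k(x)=F(x)+C_k(X^k)^{-r}(x-x^k),\qquad C_k\ \text{diagonal},\quad C_k\succeq cI,\tag{1.2}$$

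where $c>0$ and $r\ge0$ are arbitrary and fixed, and $C_k$ is chosen by a finite search. Theorem 5.1 obtains the conclusion of [4, Theorem 5.2] without (A) and (B). It also covers problems with unbounded $S$, including all solvable $P_*$ problems and all $P_0$ problems with a solvable dual. We know of no earlier proximal method that handles every continuous $P_0$ problem with nonempty bounded solution set while its metric stays uniformly positive definite.

We also answer the question left open in [4]. Solvability alone is not sufficient in general, but it is sufficient for almost every constant perturbation of $F$, and then the whole sequence converges (Corollary 5.2 and Example 5.4).

Section 2 collects the notation and some known facts. Section 3 studies a componentwise gap function and proves generic uniqueness. Section 4 shows that this function can be decreased by a step of type (1.2). Section 5 contains the algorithm, its convergence and the limits of the results, and is followed by a short conclusion.

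## 2 Preliminaries

### 2.1 Symbols and Notations

The nonnegative and positive orthants are $\mathbb R^n_+$ and $\mathbb R^n_{++}$, and vector inequalities are componentwise. We write $\|\cdot\|$ for the Euclidean norm and its operator norm, $e$ for the vector of ones, and $[t]_+=\max\{t,0\}$. The solution set of the (NCP) for $F+q$ is $S(q)$. For $x\ge0$ we put

$$\nu(x)=\max_i\max\{x_iF_i(x),\,-F_i(x)\}.$$

This function is continuous, and $x\in S$ if and only if $\nu(x)\le0$.

### 2.2 $P_0$ and $P_*$-properties

The first result is needed only for the differentiable variant of the algorithm.

**Proposition 2.1** *Let the $P_0$-function $F$ be continuously differentiable on $\mathbb R^n_{++}$, and let $J$ be its Jacobian at a point of that set. For every $b\neq0$ there is an index $i$ with $b_i\ne0$ and $b_i(J^Tb)_i\ge0$.*

**Proof.** The principal minors of $J$, and hence those of $J^T$, are nonnegative [10]. By [8], this is equivalent to the stated property. ∎

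To treat unbounded solution sets, we use a condition modelled on those of Zhao and Isac [17].

**Definition 2.2** *$F$ satisfies the growth condition if there are $z\in\mathbb R^n_+$ and $\kappa\ge0$ such that, for all $x\ge0$ of sufficiently large norm,*

$$\max_i\,(z_i-x_i)F_i(x)\le\kappa\max_i\,[(x_i-z_i)F_i(x)]_+ .\tag{2.1}$$

Recall that $F$ is a $P_*$-function if there is $\kappa'\ge1$ such that, for all $x,z\ge0$, the numbers $t_i=(x_i-z_i)(F_i(x)-F_i(z))$ satisfy $\sum_i[-t_i]_+\le\kappa'\sum_i[t_i]_+$. Monotone functions are $P_*$, and $P_*$-functions are $P_0$.

**Lemma 2.3** *The growth condition holds in each of the following cases:*

(i) *$F$ is a $P_*$-function and $S\ne\emptyset$;*

(ii) *the dual problem is solvable, that is, some $z\ge0$ satisfies $(x-z)^TF(x)\ge0$ for all $x\ge0$.*

**Proof.** Put $s_i=(x_i-z_i)F_i(x)$. In case (i), take $z\in S$. Then $s_i=t_i+x_iF_i(z)\ge t_i$, so $-s_i\le-t_i\le n\kappa'\max_j[s_j]_+$. In case (ii), $-s_i\le\sum_{j\ne i}s_j\le n\max_j[s_j]_+$. ∎

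## 3 Gap Function Reformulation for (NCP)

We use a componentwise form of the gap function of Auslender [2]. For $0\le\ell<u$ and $x\in K=[\ell,u]^n$, let

$$g_i(x;\ell,u)=\max_{t\in[\ell,u]}(x_i-t)F_i(x)=\max\{(x_i-\ell)F_i(x),\,(x_i-u)F_i(x)\}\ge0,$$

and define

$$G_\infty=\max_i g_i,\qquad G_2=\Big(\sum_i g_i^2\Big)^{1/2},\qquad E_u(x)=G_\infty(x;0,u).$$

We omit $\ell,u$ when the box is fixed. Note that $E_u$ vanishes on $S\cap[0,u]^n$.

Our basic tool is a retraction of $K$ onto each positive sublevel set of $G_\infty$. Its construction resembles one step of Moreau's catching-up scheme [11].

**Proposition 3.1** *For every $x\in K$ and $\tau>0$ there is a unique point $y=R(x,\tau)\in K$ such that $G_\infty(y)\le\tau$ and, for each $i$,*

$$y_i<x_i\ \Rightarrow\ (y_i-\ell)F_i(y)=\tau,\qquad y_i>x_i\ \Rightarrow\ (y_i-u)F_i(y)=\tau.\tag{3.1}$$

*The map $R$ is continuous on $K\times(0,\infty)$, and $R(x,\tau)=x$ if $G_\infty(x)\le\tau$. In particular, the set $\{x\in K:G_\infty(x)\le\tau\}$ is connected.*

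**Proof.** For $f\in\mathbb R$, the set of $t\in[\ell,u]$ with $(t-\ell)f\le\tau$ and $(t-u)f\le\tau$ is the nonempty interval with endpoints

$$a(f)=u-\frac{\tau}{\max\{-f,\ \tau/(u-\ell)\}},\qquad b(f)=\ell+\frac{\tau}{\max\{f,\ \tau/(u-\ell)\}}.$$

Send $y\in K$ to the point whose $i$-th component is the projection of $x_i$ onto $[a(F_i(y)),b(F_i(y))]$. This is a continuous map of $K$ into itself, so it has a fixed point $y$ by Brouwer's theorem. Clearly $G_\infty(y)\le\tau$. If $y_i<x_i$, then $y_i=b(F_i(y))<u$, which gives $(y_i-\ell)F_i(y)=\tau$. If $y_i>x_i$, then $y_i=a(F_i(y))>\ell$, which gives $(y_i-u)F_i(y)=\tau$.

For uniqueness, let $y\neq y'$ both have the required properties, and consider an index with $y_i<y_i'$. If $y_i<x_i$, then $y_i>\ell$ by (3.1), and

$$F_i(y')\le\frac{\tau}{y_i'-\ell}<\frac{\tau}{y_i-\ell}=F_i(y).$$

Otherwise $y_i'>x_i$, so $y_i'<u$ by (3.1), and

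$$F_i(y')=-\frac{\tau}{u-y_i'}<-\frac{\tau}{u-y_i}\le F_i(y).$$

The same argument applies with $y$ and $y'$ exchanged. Thus $(y_i-y_i')(F_i(y)-F_i(y'))<0$ whenever $y_i\ne y_i'$, contrary to the $P_0$-property.

The defining conditions are preserved under limits of $(x,\tau,y)$, because a strict inequality between $y_i$ and $x_i$ at the limit also holds near it. Hence $R$ has a closed graph, and it is continuous since $K$ is compact. If $G_\infty(x)\le\tau$, then $y=x$ satisfies the conditions. The sublevel set therefore equals $R(K,\tau)$, which is connected. ∎

The next lemma locates the points of small gap, uniformly in the size of the box. Its last assertion is known, see [5, 12].

**Lemma 3.2** *Let $U\subset\mathbb R^n$ be bounded and open, with $S\cap U\ne\emptyset$ and $S\cap\partial U=\emptyset$. There are $\eta>0$ and $\bar u>0$ such that*

$$L_u:=\{x\in[0,u]^n:E_u(x)\le\eta\}\subset U\qquad\text{for all }u\ge\bar u .$$

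*In particular, $S\subset U$.*

**Proof.** The function $\nu$ is positive on the compact set $\Gamma=\partial U\cap\mathbb R^n_+$. Choose $\eta>0$ with $\nu>\eta$ on $\Gamma$, and let $\bar u=1+\sup_{x\in U}\|x\|$. For $u\ge\bar u$ and $x\in\Gamma$ we have $u-x_i\ge1$ for all $i$, so $E_u(x)\ge\nu(x)>\eta$. Thus $L_u$ misses $\partial U$. It contains $S\cap U$ and is connected by Proposition 3.1, so it lies in $U$. Finally, every solution belongs to $L_u$ for large $u$. ∎

We now prove generic uniqueness. For monotone operators this goes back to Zarantonello [16], and for smooth $P_0$-functions it can be derived from Sard's theorem and [5]. The proof below needs only continuity.

**Theorem 3.3** *Let $F$ be a continuous $P_0$-function. There is a meagre set $N\subset\mathbb R^n$ of Lebesgue measure zero such that $S(q)$ has at most one element for every $q\notin N$.*

**Proof.** For an index $i$ and a rational $t>0$, let

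$$Z_{i,t}=\{q:\ x_i=t\text{ for some }x\in S(q)\},$$

and let $N$ be the union of these countably many sets. Each $Z_{i,t}$ is the projection of a closed set of pairs $(x,q)$, hence a countable union of compact sets.

Let $q\notin N$ and $z\in S(q)$. There are arbitrarily small open boxes $U$ containing $z$ whose sides have nonzero rational endpoints. Every point of $\partial U$ has a coordinate that is negative or a positive rational, so $S(q)\cap\partial U=\emptyset$. Lemma 3.2, applied to $F+q$, gives $S(q)\subset U$. Therefore $S(q)=\{z\}$.

We prove that $N$ is null by induction on $n$. For $n=1$ we have $Z_{1,t}=\{-F(t)\}$. Let $n\ge2$ and, without loss of generality, $i=n$. If $q=(q',q_n)\in Z_{n,t}$, there is a solution $(x',t)\in S(q)$. Since $t>0$,

$$q_n=-F_n(x',t).\tag{3.2}$$

Moreover, $x'$ solves the complementarity problem for $\tilde F+q'$, where $\tilde F=(F_1,\dots,F_{n-1})(\cdot,t)$ is a continuous $P_0$-function on $\mathbb R^{n-1}_+$. By the induction hypothesis, for almost every $q'$ there is at most one such $x'$, and hence, by (3.2), at most one $q_n$. Fubini's theorem shows that $Z_{n,t}$ is null.

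Thus $N$ is a countable union of compact null sets. These are nowhere dense, so $N$ is also meagre. ∎

## 4 Non-Vanishing Proximal Regularization

From now on, $c>0$ and $r\ge0$ are fixed. We write the matrix in (1.2) as $\operatorname{diag}(c/\lambda_1,\dots,c/\lambda_n)$, with $\lambda\in(0,1]^n$.

### 4.1 Regularization of $F$

After a positive scaling of its components, the regularization (1.2) with centre $x>0$ becomes

$$H_i(y)=y_i-x_i+c^{-1}\lambda_ix_i^r\,F_i(y).$$

Its complementarity problem is equivalent to

$$y_i=\big[x_i-c^{-1}\lambda_ix_i^r\,F_i(y)\big]_+,\qquad i=1,\dots,n.\tag{4.1}$$

In the analysis, though not in the algorithm, we also allow $\lambda_i=0$. The following result is standard in substance, and its boundedness argument is taken from [4, 6, 14].

**Lemma 4.1** *For $(x,\lambda)\in\mathbb R^n_{++}\times[0,1]^n$, system (4.1) has a unique solution $T(x,\lambda)$, and $T$ is continuous.*

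**Proof.** Two distinct solutions would satisfy $(y_i-y'_i)(H_i(y)-H_i(y'))\le0$ for all $i$. At an index given by the $P_0$-property, this product is at least $(y_i-y_i')^2>0$. This proves uniqueness.

Let $(x,\lambda)$ range over a compact set. We claim that the points $y\ge0$ with $y_iH_i(y)\le0$ for all $i$ form a bounded set. Otherwise, there are a sequence $y^j$ of such points and a nonempty index set $I$ such that $y_i^j\to\infty$ for $i\in I$, while the other components stay bounded. Let $v^j$ be $y^j$ with the components in $I$ replaced by zero. Along a subsequence, the $P_0$-property gives a fixed $i\in I$ with $F_i(y^j)\ge F_i(v^j)$. As $\{v^j\}$ is bounded, $H_i(y^j)\to\infty$, a contradiction.

By Brouwer's theorem, the projection of $y-H(y)$ onto $[0,\rho]^n$ has a fixed point. This point satisfies $y_iH_i(y)\le0$ for all $i$. For large $\rho$, the claim shows that none of its components equals $\rho$, so it solves (4.1). The claim also shows that $T$ is locally bounded. Its graph is closed, so it is continuous. ∎

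### 4.2 Descent of the Gap Functions

The retraction $R$ moves each component against the sign of the corresponding component of $F$ at the new point. This allows us to realize it as a proximal step, however large $c$ is.

**Proposition 4.2** *Let $0<\ell<u$, $x\in K=[\ell,u]^n$ and $G_\infty(x)>0$. There is $\lambda\in[0,1]^n$ such that $y=T(x,\lambda)$ lies in $K$, satisfies $G_\infty(y)<G_\infty(x)$, and has $\ell<y_i<u$ whenever $\lambda_i>0$.*

**Proof.** Let $\theta=G_\infty(x)$, $\tau\in(\theta/2,\theta)$ and $y=R(x,\tau)$, so that $G_\infty(y)<\theta$. If $y_i=x_i$, put $\lambda_i=0$. If $y_i\ne x_i$, then (3.1) shows that $\ell<y_i<u$, that $F_i(y)$ has the sign of $x_i-y_i$, and that $|F_i(y)|\ge\theta/(2(u-\ell))$. In this case put

$$\lambda_i=\frac{c\,(x_i-y_i)}{x_i^r\,F_i(y)},\qquad\text{so that}\qquad 0<\lambda_i\le\frac{2c(u-\ell)}{\theta\,\ell^r}\,|x_i-y_i|.$$

As $\tau\uparrow\theta$, Proposition 3.1 gives $y\to R(x,\theta)=x$. Hence $\lambda\in[0,1]^n$ for $\tau$ close to $\theta$. By construction $y$ solves (4.1), so $y=T(x,\lambda)$. ∎

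We now turn this into a finite search with positive $\lambda$. For $x\in\operatorname{int}K$, let

$$\gamma(x)=\min_i\min\{1,\ x_i-\ell,\ u-x_i\}.$$

We consider two choices of a merit function $\Phi$ and of finite trial sets $\Lambda_m(x)\subset(0,1]^n$, for $m=1,2,\dots$

**Variant I** ($F$ continuous). Here $\Phi=G_\infty$, and $\Lambda_m(x)$ consists of all vectors with components in $\{\gamma(x)4^{-m}\}\cup\{j2^{-m}:j=1,\dots,2^m\}$.

**Variant II** ($F$ also continuously differentiable on $\mathbb R^n_{++}$). Here $\Phi=G_2$, and $\Lambda_m(x)$ consists of the $n$ vectors with one component equal to $2^{-m}$ and the others equal to $\gamma(x)4^{-m}$.

The next lemma shows that the search succeeds, locally uniformly, wherever $\Phi>0$. For Variant II we adapt the stationary point argument of Facchinei and Soares [7].

**Lemma 4.3** *Let $0<\ell<u$, and use either variant. Let $x^j\in\operatorname{int}K$ converge to a point $\bar x$ with $\Phi(\bar x)>0$, and let $m_j\to\infty$. There are $\lambda^j\in\Lambda_{m_j}(x^j)$ such that any points $y^j$ with $\|y^j-T(x^j,\lambda^j)\|\le\gamma(x^j)4^{-m_j}$ satisfy, for all large $j$,*

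$$y^j\in\operatorname{int}K,\qquad\Phi(y^j)\le\Phi(x^j)-4^{-m_j}.$$

**Proof.** Put $t_j=2^{-m_j}$ and $\gamma_j=\gamma(x^j)$. Let $M_0$ bound $\|F\circ T\|$ on $K\times[0,1]^n$. For a component with $\lambda_i^j=\gamma_jt_j^2$, system (4.1) gives

$$|y_i^j-x_i^j|\le(1+u^rM_0/c)\,\gamma_jt_j^2 .\tag{4.2}$$

For large $j$ the right side is less than $\gamma_j$, so such a component of $y^j$ lies in $(\ell,u)$.

*Variant I.* Apply Proposition 4.2 at $\bar x$ to obtain $\bar\lambda$ and $\bar y=T(\bar x,\bar\lambda)$. Choose $\lambda^j\in\Lambda_{m_j}(x^j)$ converging to $\bar\lambda$, with $\lambda^j_i=\gamma_jt_j^2$ whenever $\bar\lambda_i=0$. By Lemma 4.1, $y^j\to\bar y$. The components with $\bar\lambda_i>0$ eventually lie in $(\ell,u)$ because $\bar y_i$ does, and the others by (4.2). Finally, $\Phi(x^j)-\Phi(y^j)\to\Phi(\bar x)-\Phi(\bar y)>0$.

*Variant II.* The function

$$W(x)=\frac12\sum_i\Big((x_i-\ell)^2[F_i(x)]_+^2+(x_i-u)^2[-F_i(x)]_+^2\Big)$$

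is continuously differentiable on $\mathbb R^n_{++}$ and equals $\Phi^2/2$ on $K$. Put $f=F(\bar x)$. Let $w_i=\bar x_i-\ell$ if $f_i\ge0$, and $w_i=\bar x_i-u$ otherwise. With $b_i=w_i^2f_i$ and $J$ the Jacobian of $F$ at $\bar x$,

$$g_i(\bar x)=w_if_i,\qquad\partial_iW(\bar x)=w_if_i^2+(J^Tb)_i .$$

Since $\Phi(\bar x)>0$, we have $b\ne0$. Fix an index $i$ as in Proposition 2.1. Then $b_i\,\partial_iW(\bar x)\ge g_i(\bar x)^3>0$, and therefore

$$\sigma:=c^{-1}\bar x_i^{\,r}f_i\,\partial_iW(\bar x)>0.$$

Take the vector $\lambda^j\in\Lambda_{m_j}(x^j)$ with $\lambda_i^j=t_j$. Since $T(x^j,\lambda^j)\to T(\bar x,0)=\bar x>0$, system (4.1) yields

$$y_i^j-x_i^j=-t_j\big(c^{-1}\bar x_i^{\,r}f_i+o(1)\big).\tag{4.3}$$

If $f_i>0$, then $\bar x_i>\ell$ because $w_i\ne0$, so $\ell<y_i^j<x_i^j<u$ for large $j$. If $f_i<0$, then $\bar x_i<u$, and likewise $\ell<x_i^j<y_i^j<u$. Together with (4.2), this gives $y^j\in\operatorname{int}K$.

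By (4.2), (4.3) and the mean value theorem, $W(x^j)-W(y^j)=t_j(\sigma+o(1))$. Hence

$$\Phi(x^j)-\Phi(y^j)=\frac{2\,(W(x^j)-W(y^j))}{\Phi(x^j)+\Phi(y^j)}=t_j\Big(\frac{\sigma}{\Phi(\bar x)}+o(1)\Big),$$

which exceeds $t_j^2$ for large $j$. ∎

## 5 Algorithm and Convergence

The algorithm keeps a box $K_k=[\ell_k,u_k]^n$, which serves only to choose the metric. Each subproblem is the complementarity problem on $\mathbb R^n_+$ for (1.2). The acceptance rule is a sufficient decrease test of the kind used in direct search [9]. At iteration $k$, the objects $\Phi$, $\gamma$ and $\Lambda_m$ refer to $K_k$.

**Algorithm 1**

**Step 0:** *Fix a variant, $c>0$, $r\ge0$, $0<\ell_0<u_0$ and $x^0\in\operatorname{int}K_0$. Put $k=0$.*

**Step 1:** *If $F(x^k)=0$, stop. Otherwise, for $m=1,2,\dots$ and each $\lambda\in\Lambda_m(x^k)$, compute $y$ with $\|y-T(x^k,\lambda)\|\le\gamma(x^k)4^{-m}$, until*

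$$y\in\operatorname{int}K_k,\qquad\Phi(y)\le\Phi(x^k)-4^{-m}.\tag{5.1}$$

*Put $x^{k+1}=y$, $m_k=m$ and $C_k=\operatorname{diag}(c/\lambda_1,\dots,c/\lambda_n)$.*

**Step 2:** *Put $\ell_{k+1}=\ell_k/2$ if $\Phi(x^{k+1};\ell_k,u_k)\le\ell_k$, and $\ell_{k+1}=\ell_k$ otherwise. Put $u_{k+1}=2u_k$ if*

$$E_{u_k}(x^{k+1})\le1/u_k\quad\text{and}\quad\min_iF_i(x^{k+1})<-E_{u_k}(x^{k+1}),\tag{5.2}$$

*and $u_{k+1}=u_k$ otherwise. Increase $k$ by one and return to Step 1.*

The search in Step 1 is finite. Indeed, $x^k\in\operatorname{int}K_k$ and $F(x^k)\ne0$ imply $\Phi(x^k)>0$, so Lemma 4.3 applies to the constant sequence $x^k$. The boxes increase, so $x^{k+1}\in\operatorname{int}K_{k+1}$. If the algorithm stops, it has found a solution, and we regard the sequence as constant from then on.

Errors are allowed in Step 1 but are not needed, since one may take $y=T(x^k,\lambda)$. We always have $C_k\succeq cI$, so the metrics $C_k(X^k)^{-r}$ are uniformly positive definite along any bounded sequence. For instance, if $r=0$, $F$ has Lipschitz constant $L$ and $c\ge2L$, then (4.1) is a fixed point equation with contraction factor at most $1/2$ at every iteration.

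We can now prove the main result.

**Theorem 5.1** *Let $F:\mathbb R^n_+\to\mathbb R^n$ be a continuous $P_0$-function, and let $c>0$ and $r\ge0$ be arbitrary. Let $\{x^k\}$ be generated by Algorithm 1 with Variant I, or with Variant II if $F$ is continuously differentiable on $\mathbb R^n_{++}$. Suppose that one of the following holds:*

(a) *$S$ is nonempty and bounded;*

(b) *$F$ satisfies the growth condition (2.1).*

*Then $\{x^k\}$ is bounded and all its cluster points solve (NCP). Without (a) or (b), the cluster points still solve (NCP) whenever the sequence is bounded.*

**Proof.** We may assume that the algorithm does not stop.

*Part 1: the iterations at which $u_k$ is doubled.* Let (5.2) hold, and write $x=x^{k+1}$ and $u=u_k$. Take $i$ with $F_i(x)<-E_u(x)$. Then $F_i(x)<0$ and $(u-x_i)|F_i(x)|\le E_u(x)<|F_i(x)|$, so

$$x_i>u-1.\tag{5.3}$$

Since also $x^k\in K_k$ for all $k$, the sequence is bounded if and only if $u_k$ is doubled finitely often.

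Under (a), apply Lemma 3.2 to an open ball $U$ containing $S$. If $u\ge\max\{\bar u,1/\eta\}$, the first inequality in (5.2) gives $x\in U$. For large $u$ this contradicts (5.3).

Under (b), let $u\ge1+\kappa+\|z\|$ be so large that, by (5.3), inequality (2.1) applies to $x$. Since $z\in[0,u]^n$, we have $(x_j-z_j)F_j(x)\le E_u(x)$ for every $j$. Therefore

$$(x_i-z_i)|F_i(x)|\le\kappa E_u(x)\le\kappa|F_i(x)|.$$

Thus $x_i\le z_i+\kappa\le u-1$, which again contradicts (5.3).

In both cases no doubling can occur once $u_k$ is large, so the sequence is bounded. In the rest of the proof we assume only that it is bounded, so that $u_k=u$ for all large $k$.

*Part 2: $\ell_k\to0$.* Otherwise, $K_k$ is eventually a fixed box $K=[\ell,u]^n$, and $\Phi(x^k)>\ell$ for all large $k$. Summing (5.1) shows that $\sum_k4^{-m_k}<\infty$, so $m_k\to\infty$. Take a subsequence $x^{k_j}\to\bar x\in K$. Then $\Phi(\bar x)\ge\ell>0$. Apply Lemma 4.3 to this subsequence with the levels $m_{k_j}-1$. For large $j$, one of the trials at that level satisfied (5.1), contrary to the definition of $m_{k_j}$.

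*Part 3: the cluster points.* Let $M$ bound $\|F\|$ on $[0,u]^n$. For $0\le\ell'\le\ell<u$ and $x\in[\ell,u]^n$, we have $g_i(x;\ell',u)\le g_i(x;\ell,u)+(\ell-\ell')|F_i(x)|$. Hence, in both variants,

$$\Phi(x;\ell',u)\le\Phi(x;\ell,u)+(\ell-\ell')M.\tag{5.4}$$

For large $k$, let $j\le k$ be the last index with $\ell_j=\ell_{j-1}/2$. By Part 2, $j\to\infty$ with $k$, so we may assume $u_{j-1}=u$. Step 2 gives $\Phi(x^j;\ell_{j-1},u)\le2\ell_j$. Since $K_j=\dots=K_k$, it follows from (5.1) and (5.4) that

$$\Phi(x^k;\ell_k,u)\le\Phi(x^j;\ell_j,u)\le(2+M)\ell_k .$$

A second use of (5.4) gives

$$E_u(x^k)\le\Phi(x^k;0,u)\le(2+2M)\ell_k\longrightarrow0 .$$

So the first inequality in (5.2) holds for all large $k$. As $u_k$ is no longer doubled, the second one fails, that is, $-F_i(x^k)\le E_u(x^k)$ for all $i$. By definition, also $x_i^kF_i(x^k)\le E_u(x^k)$. Hence $\nu(x^k)\le E_u(x^k)\to0$, and every cluster point belongs to $S$. ∎

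By Lemma 2.3, case (b) includes every solvable $P_*$ problem, whether or not $S$ is bounded. For a general $P_0$-function, Theorem 3.3 removes the boundedness assumption for almost all data and strengthens the conclusion.

**Corollary 5.2** *Let $F$ be a continuous $P_0$-function, and let $q$ lie outside the meagre null set $N$ of Theorem 3.3.*

(i) *If $S(q)\ne\emptyset$, the whole sequence generated by Algorithm 1 for $F+q$ converges to the unique solution. If $S(q)=\emptyset$, the sequence is unbounded.*

(ii) *If $F$ is a continuous $P_0$-function on all of $\mathbb R^n$ and $S(q)\neq\emptyset$, then every sequence generated for $F+q$ by the algorithm of [4], with (A), (B) and $\delta_k\to0$, converges to the unique solution.*

**Proof.** If $S(q)$ is nonempty, it is a single point by Theorem 3.3. Theorem 5.1 in case (i), and [4, Theorem 5.2] in case (ii), show that the sequence is bounded and has this point as its only cluster point. If $S(q)$ is empty, the last assertion of Theorem 5.1 excludes a bounded sequence. ∎

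We finish with three results that mark the limits of these statements. The first shows that, with exact steps, the matrix $C_k\succeq cI$ cannot be replaced by a scalar $c_k\ge c$, however that scalar is chosen.

**Proposition 5.3** *Let $c>0$, $r\ge0$ and $F(x)=\frac c2(x_2-1,\,x_3-1,\,x_1-1)$. Then $F$ is a $P_0$-function with $S=\{e\}$. Let $\{x^k\}\subset\mathbb R^3_{++}$ be such that each $x^{k+1}$ solves the complementarity problem for (1.1), with $c_k\ge c$. If $x^0-e$ has both a positive and a negative component, then $\{x^k\}$ does not converge to $e$.*

**Proof.** Write $F(x)=\frac c2P(x-e)$, with $P$ the cyclic shift. The principal minors of $P$ are nonnegative, so $F$ is a $P_0$-function [8]. A solution satisfies $x\ge e$, hence $F(x)=0$ and $x=e$.

Put $v^k=x^k-e$ and $s_k=c/(2c_k)\in(0,\frac12]$. As $x^{k+1}>0$,

$$v^k=v^{k+1}+s_k(X^k)^rPv^{k+1}.\tag{5.5}$$

If $v^{k+1}\ge0$ or $v^{k+1}\le0$, the same holds for $v^k$. So every $v^k$ has components of both signs.

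Write $v^k=w^k+\mu_ke$ with $w^k\perp e$. The sign property gives $w^k\ne0$ and $|\mu_k|\le\|w^k\|$, whence $\|v^k\|\le2\|w^k\|$. For $w\perp e$ we have $w^TPw=-\|w\|^2/2$, so

$$\|(I+s_kP)w\|^2=(1-s_k+s_k^2)\|w\|^2\le(1-s_k/4)^2\|w\|^2 .$$

Suppose that $x^k\to e$. Then $\|(X^k)^r-I\|\le1/8$ for large $k$. The projection onto $e^\perp$ commutes with $P$, and applying it to (5.5) gives

$$\|w^k\|\le(1-s_k/4)\|w^{k+1}\|+\frac{s_k}{8}\|v^{k+1}\|\le\|w^{k+1}\|.$$

Thus $\|w^k\|$ is positive and eventually nondecreasing, a contradiction. ∎

Next, the exceptional set in Corollary 5.2 cannot be dropped. We use a function known from the study of Tikhonov regularization, see [6].

**Example 5.4** The $P_0$-function $F(x)=(x_2-1,\,0)$ has solutions, and all of them satisfy $x_2\ge1$. An exact proximal step with any positive diagonal metric leaves $x_2$ unchanged. So, if $x^0>0$ and $x_2^0<1$, no cluster point is a solution.

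In particular, the exact steps for (1.1) with $c_k=1/(k+1)$ give

$$x_1^{k+1}=x_1^k+(k+1)(x_1^k)^r(1-x_2^0).$$

This sequence is positive and unbounded. Hence (A) is vacuous, and (B) holds because $x^k\ge x^0$. Therefore [4, Theorem 5.2] fails if the boundedness of $S$ is simply omitted.

Finally, in case (a) one cannot demand convergence of the whole sequence. By an *exact proximal rule* we mean a deterministic procedure of the following kind. At iteration $k$ it solves exactly finitely many complementarity problems for functions $F+D(\cdot-x^k)$, with $D$ positive diagonal, and it takes one of these trial solutions as $x^{k+1}$. Its only information on $F$ consists of the trial solutions and the values of $F$ at them and at $x^0$. Algorithm 1 with exact steps is such a rule.

**Proposition 5.5** *For every exact proximal rule there is a continuous $P_0$-function on $\mathbb R^2_+$, with $S$ nonempty and bounded, for which the rule started at $(2,2)$ does not produce a sequence converging to a solution.*

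**Proof.** Let $\phi(t)=t-\min\{2,\max\{1,t\}\}$. For continuous $h$ with $|h|\le1/2$, put

$$F^h(x)=\big(\phi(x_1)+h(x_2),\ x_2-1\big).$$

This is a $P_0$-function: use the index $2$ if the second coordinates differ, and the index $1$ otherwise. Its solutions are given by $x_2=1$ and $\phi(x_1)=-h(1)$, so they form a nonempty bounded set. They satisfy $x_1>2$ if $h(1)<0$, and $x_1<1$ if $h(1)>0$. A trial solution has second coordinate $(1+D_{22}x_2^k)/(1+D_{22})$, which exceeds $1$ by induction on $k$.

Suppose that the rule converges to a solution for every $h$. We construct functions $h_j$, equal to $(-1/2)^j$ on an interval $[0,a_j]$ with $a_j>1$. Start with $h_1\equiv-1/2$, $a_1=2$ and $k_0=0$.

In the run for $h_j$, choose $k_j>k_{j-1}$ such that $x_1^{k_j}>2$ if $j$ is odd, and $x_1^{k_j}<1$ if $j$ is even. Choose $b_j\in(1,a_j)$ below the second coordinates of the finitely many trial solutions used to produce $x^1,\dots,x^{k_j}$. Put $a_{j+1}=(1+b_j)/2$. Let $h_{j+1}$ equal $h_j$ on $[b_j,\infty)$, equal $(-1/2)^{j+1}$ on $[0,a_{j+1}]$, and be affine in between.

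Since $\sup|h_{j+1}-h_j|\le2^{1-j}$, the functions $h_j$ converge uniformly to a continuous $h$ with $|h|\le1/2$. The numbers $b_j$ decrease, so $h=h_j$ on $[b_j,\infty)$. Each of the trial solutions above therefore solves the same subproblem for $F^h$, and that subproblem has only one solution. By induction on the trials, the runs for $h$ and $h_j$ agree up to $x^{k_j}$. In the run for $h$, the values $x_1^{k_j}$ are thus alternately above $2$ and below $1$, a contradiction. ∎

## Conclusion

A suitably chosen diagonal metric allows the proximal method to solve continuous $P_0$ complementarity problems with a regularization that stays bounded below. This holds when the solution set is nonempty and bounded, and also under a growth condition that covers solvable $P_*$ problems. For almost every constant perturbation of $F$, solvability suffices and the whole sequence converges.

We have proved no complexity bound. Level $m$ of the search has $n$ trials when $F$ is continuously differentiable, but $(2^m+1)^n$ trials when $F$ is only continuous. It remains open whether a search of the smaller size suffices for locally Lipschitz functions.

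## References

[1] Allevi, E., Gnudi, A. and Konnov, I.V. (2006), The Proximal Point Method for Nonmonotone Variational Inequalities, *Mathematical Methods of Operations Research*, Vol. 63, pp. 553-565.

[2] Auslender, A. (1976), *Optimisation: Méthodes Numériques*, Masson, Paris.

[3] Da Silva, G.J.P. and Oliveira, P.R. (2005), A New Class of Proximal Algorithms for the Nonlinear Complementarity Problem, in *Optimization and Control with Applications*, Springer, pp. 549-561.

[4] Da Silva, G.J.P. and Oliveira, P.R., A Proximal Algorithm with Variable Metric for the $P_0$ Complementarity Problem, preprint.

[5] Facchinei, F. (1998), Structural and Stability Properties of $P_0$ Nonlinear Complementarity Problems, *Mathematics of Operations Research*, Vol. 23, pp. 735-745.

[6] Facchinei, F. and Kanzow, C. (1999), Beyond Monotonicity in Regularization Methods for Nonlinear Complementarity Problems, *SIAM Journal on Control and Optimization*, Vol. 37, pp. 1150-1161.

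[7] Facchinei, F. and Soares, J. (1997), A New Merit Function for Nonlinear Complementarity Problems and a Related Algorithm, *SIAM Journal on Optimization*, Vol. 7, pp. 225-247.

[8] Fiedler, M. and Pták, V. (1966), Some Generalizations of Positive Definiteness and Monotonicity, *Numerische Mathematik*, Vol. 9, pp. 163-172.

[9] Kolda, T.G., Lewis, R.M. and Torczon, V. (2003), Optimization by Direct Search: New Perspectives on Some Classical and Modern Methods, *SIAM Review*, Vol. 45, pp. 385-482.

[10] Moré, J.J. and Rheinboldt, W.C. (1973), On P- and S-functions and Related Classes of n-dimensional Nonlinear Mappings, *Linear Algebra and its Applications*, Vol. 6, pp. 45-68.

[11] Moreau, J.J. (1977), Evolution Problem Associated with a Moving Convex Set in a Hilbert Space, *Journal of Differential Equations*, Vol. 26, pp. 347-374.

[12] Ravindran, G. and Gowda, M.S. (2000), Regularization of $P_0$-functions in Box Variational Inequality Problems, *SIAM Journal on Optimization*, Vol. 11, pp. 748-760.

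[13] Rockafellar, R.T. (1976), Monotone Operators and the Proximal Point Algorithm, *SIAM Journal on Control and Optimization*, Vol. 14, pp. 877-898.

[14] Tseng, P. (1996), Growth Behavior of a Class of Merit Functions for the Nonlinear Complementarity Problem, *Journal of Optimization Theory and Applications*, Vol. 89, pp. 17-37.

[15] Yamashita, N., Imai, J. and Fukushima, M. (2001), The Proximal Point Algorithm for the $P_0$ Complementarity Problem, in *Complementarity: Applications, Algorithms and Extensions*, Kluwer, pp. 361-379.

[16] Zarantonello, E.H. (1973), Dense Single-valuedness of Monotone Operators, *Israel Journal of Mathematics*, Vol. 15, pp. 158-166.

[17] Zhao, Y.B. and Isac, G. (2000), Quasi-$P_*$-Maps, $P(\tau,\alpha,\beta)$-Maps, Exceptional Family of Elements, and Complementarity Problems, *Journal of Optimization Theory and Applications*, Vol. 105, pp. 213-231.
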